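\documentclass{amsart}
\usepackage{amssymb,mathrsfs,booktabs}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Diagonal Gaussian Mixtures and Syzygies]
{Learning Diagonal Gaussian Mixtures with as Many Components as Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many components of a diagonal Gaussian mixture in $\R^d$ can be learned from the first and third order moments. Guo, Nie and Yang reached $d/2-1$ components, by decomposing a symmetric tensor whose entries with repeated labels are missing. We find generating polynomials of this tensor through their linear syzygies. For generic means and every fixed $\delta>0$, this gives a polynomial time algorithm for $d-\delta\sqrt d$ components. A second algorithm learns up to $d$ components in time $d^{O(\sqrt d)}$. The number $d$ is optimal, since no mixture with more components is determined by these moments. For both algorithms, the error in the parameters is at most proportional to the error in the moments.
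\end{abstract}
\maketitle

\section{Introduction}

Let $y\in\R^d$ be a random vector that is drawn from $\mathcal N(\mu_i,\Sigma_i)$ with probability $\omega_i>0$, for $i=1,\ldots,r$. The mixture is called diagonal if $\Sigma_i=\diag(\sigma_{i1}^2,\ldots,\sigma_{id}^2)$ for all $i$. We want to compute all $\omega_i,\mu_i,\Sigma_i$ from $r$ and from estimates of
\[
M_1:=\E[y],\qquad M_3:=\E[y^{\otimes3}].
\]
As shown in \cite{GNY1}, expanding $y^{\otimes 3}$ in each component gives
\begin{equation}\label{M3}
M_3=\cF+\sum_{j=1}^d\big(a_j\otimes e_j\otimes e_j+e_j\otimes a_j\otimes e_j+e_j\otimes e_j\otimes a_j\big),
\end{equation}
where
\begin{equation}\label{F}
\cF=\sum_{i=1}^r p_i^{\otimes3},\qquad p_i=\omega_i^{1/3}\mu_i,\qquad a_j=\sum_{i=1}^r\sigma_{ij}^2\,\omega_i\mu_i .
\end{equation}
Let $\Omega$ be the set of triples of three distinct labels. The subtensors $(M_3)_\Omega$ and $\cF_\Omega$ are equal. The main task is therefore the \emph{incomplete tensor decomposition problem}, which is to find $p_1,\ldots,p_r$ from $\cF_\Omega$.

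Guo, Nie and Yang \cite{GNY1} solved this problem for $r\le d/2-1$. Their main theorem says that in this range, under conditions that hold for generic means, a moment error $\eps$ leads to a parameter error $O(\eps)$. They asked how to learn more components. We obtain the same conclusion, from the same two moments, in the whole range $r\le d$ when $d\ge36$.

\medskip\noindent{\bf Related Work}\,
For spherical covariances, Hsu and Kakade \cite{HK} learn $r\le d$ components from moments of order at most three. For diagonal covariances, the sequel \cite{GNY2} of \cite{GNY1} allows more components by raising the order of the moments. Its bound for order three is still $d/2-1$. Zhang and Kileel \cite{ZK} prove that $\cF_\Omega$ has a unique decomposition for generic $p_i$ and $r\le (d-1)/2$. Schramm and Weitz \cite{SW} complete tensors from their entries with distinct labels under incoherence assumptions, which we do not make.

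Better bounds follow from algorithms for complete tensors, because three disjoint sets of labels cut out a fully known block of $\cF$. The Koszul--Young algorithm of Kothari, Moitra and Wein \cite{KMW} then gives $r\le(1-\delta)d$ for fixed $\delta>0$ and large $d$. The method of De Lathauwer \cite{DL}, as analyzed by Johnston, Lovitz and Vijayaraghavan \cite{JLV} and by Dastidar, Weicht and Wein \cite{DWW}, decomposes generic $n_1\times n_2\times n_3$ tensors of rank at most $\min\{\frac12(n_1-1)(n_2-2),\,n_3\}$. With $n_1+n_2+n_3=d$ this gives $r\le d-2\sqrt{2d}-O(1)$. This is the best polynomial time bound that we can extract from earlier work.

We borrow several ideas. Generating polynomials are due to Nie \cite{Nie}. Our linear system is a restricted Koszul flattening \cite{LO,OO,KMW}, and Theorem~\ref{thm:test} is a rank statement of the kind proved in \cite{KMW}. The proof of Theorem~\ref{thm:span} adapts a stationarity argument for secant varieties \cite{Aad,BC}. Finding a column space first, and using it to recover corrupted entries, is familiar from noisy independent component analysis \cite{BR}. Searching for a few components in order to expose the others appears in \cite{CR}.

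\medskip\noindent{\bf Contributions}\,
Our main result is Theorem~\ref{thm:main}. It holds for generic means, with arbitrary weights and diagonal covariances. For every integer $q\ge2$, we learn the mixture with $d^{O(q)}$ operations if
\begin{equation}\label{range}
r+2\sqrt{r/q}+5q-6\ \le\ d .
\end{equation}
The case $q=2$ already allows $83$ components for $d=100$, where \cite{GNY1} allows $49$. A large fixed $q$ makes the coefficient of the square root as small as we like. For $d\ge 36$, a second algorithm removes the gap entirely in subexponential time. The bounds are compared below.

\begin{center}
\begin{tabular}{lll}
\toprule
 & components & operations\\
\midrule
\cite{GNY1,GNY2} & $d/2-1$ & polynomial\\
\cite{DWW} on a block & $d-2\sqrt{2d}-O(1)$ & polynomial\\
\midrule
$q=2$ & $d-\sqrt{2d}-4$ & polynomial\\
$q$ fixed, $d$ large & $d-\delta\sqrt d$ for any fixed $\delta>0$ & polynomial\\
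$q=\lceil d^{1/3}\rceil$ & $d-7d^{1/3}$ & $d^{O(d^{1/3})}$\\
second algorithm & $d$ & $d^{O(\sqrt d)}$\\
\midrule
any method & more than $d$ & impossible\\
\bottomrule
\end{tabular}
\end{center}

The first algorithm does not split the labels into three disjoint sets. One small set of labels indexes both the Koszul complex and the variables of the generating polynomials. We show that the polynomials found in this way give enough linear equations for the missing entries. The second algorithm rests on the fact that $O(\sqrt d)$ additional numbers determine all missing entries through linear systems. The bare uniqueness of the decomposition for $r\le d$ follows quickly from \cite{BCO}, and we do not count it as new.

Section~\ref{sc:pre} collects standard tools. Section~\ref{sc:dec} treats exact data and Section~\ref{sc:err} treats perturbed data. Section~\ref{sc:gmm} proves the main theorem. Section~\ref{sc:high} improves the bound of \cite{GNY2} for every higher odd order, and Section~\ref{sc:con} lists what remains open.

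\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We write $[n]=\{1,\ldots,n\}$, and labels run over $[d]$. The $j$th entry of $p_i$ is $p_{ij}$, and $P=[p_1\ \cdots\ p_r]$. For $S\subseteq[d]$, the subvector of $v$ with labels in $S$ is $v_S$, and $P_S$ consists of the corresponding rows of $P$. The entrywise product is $u\circ v$, the cross product is $u\times v$, and all norms are Euclidean. The inputs of the algorithms are real.

A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in the entries of $P$. It then holds for almost every real $P$. If a matrix of polynomials has full column rank at one complex point, then it has full column rank generically.

We count exact arithmetic operations and comparisons. Singular value decompositions, eigenvalue decompositions and roots of univariate polynomials are charged a polynomial in their size.

The group $\Gamma$ acts on $P$ by permuting the columns and multiplying them by cube roots of unity. It leaves $\cF$ unchanged. For a cubic form $f$, let $\langle f,\cF\rangle$ be linear in $f$ with $\langle x_jx_kx_l,\cF\rangle=\cF_{jkl}$, so that
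\[
\langle f,\cF\rangle=f(p_1)+\cdots+f(p_r).
\]
This number is known from $\cF_\Omega$ if $f$ is \emph{squarefree}, i.e., a combination of products of distinct variables. A quadratic form $g$ is a \emph{generating polynomial} if $\langle x_lg,\cF\rangle=0$ for all $l$. Every quadratic form that vanishes at $p_1,\ldots,p_r$ has this property.

\begin{lemma}\label{lem:mon}
If $f_1,\ldots,f_r$ are distinct monomials, then the matrix $(f_\nu(p_i))_{i,\nu\in[r]}$ is invertible for generic $P$.
\end{lemma}
\begin{proof}
The $f_\nu$ are linearly independent functions. Hence the vectors $(f_\nu(p))_\nu$, $p\in\C^d$, span $\C^r$, and $r$ of them form a basis.
\end{proof}

We use simultaneous diagonalization \cite{LRA} in the following form. Let $r\le d$ and let $\cG$ be a symmetric tensor with all entries known. Put $G_k=(\cG_{kjl})_{j,l\in[r]}$. Call $\cG$ \emph{regular} if $G_1$ is invertible, $N:=G_2G_1^{-1}$ has $r$ distinct eigenvalues, and every eigenvector of $N$ has a nonzero first entry. Let $V=[v_1\ \cdots\ v_r]$ consist of the eigenvectors with first entry $1$. Let $w_1^T,\ldots,w_r^T$ be the rows of $V^{-1}(\cG_{1jl})_{j\in[r],\,l\in[d]}$, and put
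\begin{equation}\label{J}
J(\cG):=\big[\,w_{11}^{-2/3}w_1\ \cdots\ w_{r1}^{-2/3}w_r\,\big],\qquad
\cR(\cG):=\sum_{i=1}^r w_{i1}^{-2}\,w_i^{\otimes3}.
\end{equation}
The matrix $J(\cG)$ is defined up to $\Gamma$, and $\cR(\cG)$ is the sum of the cubes of its columns.

\begin{lemma}\label{lem:J}
{\rm(i)} If $\cG$ is regular, then all $w_{i1}\ne0$, and $J$ has a smooth branch near $\cG$.

{\rm(ii)} For generic $P$, the tensor $\cF$ is regular and $J(\cF)=P$ up to $\Gamma$.

{\rm(iii)} Let $r=d$. If $G_1$ is invertible and $N$ has distinct eigenvalues, then $\cG$ is regular if and only if the rows $e_1^TN^\nu$, $0\le\nu<d$, are independent. In that case the $k$th slice of $\cR(\cG)$ is $f_k(N)G_1$, where $f_k$ is the polynomial of degree less than $d$ with $e_1^Tf_k(N)=e_k^T$.
\end{lemma}
\begin{proof}
(i) We have $NG_1=G_2=G_1N^T$. So $V^{-1}G_1V^{-T}$ commutes with the diagonal matrix $V^{-1}NV$, and hence it is diagonal. Thus $G_1=\sum_i\gamma_iv_iv_i^T$ with all $\gamma_i\neq0$. It follows that $(w_i)_{[r]}=\gamma_iv_i$ and $w_{i1}=\gamma_i$. Eigenvectors of simple eigenvalues depend smoothly on the matrix.

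(ii) Here $G_k=P_{[r]}\diag(p_{1k},\ldots,p_{rk})P_{[r]}^T$. So the eigenvalues are $p_{i2}/p_{i1}$, and $v_i=(p_i)_{[r]}/p_{i1}$ and $w_i=p_{i1}^2p_i$.

(iii) Multiply the matrix with rows $e_1^TN^\nu$ by a matrix of eigenvectors. The result is a Vandermonde matrix whose columns are scaled by the first entries of the eigenvectors. This gives the first claim. If $Nv_i=\lambda_iv_i$, then $f_k(\lambda_i)=v_{ik}$. Hence $f_k(N)G_1=\sum_i\gamma_iv_{ik}v_iv_i^T$, which is the $k$th slice of $\cR(\cG)=\sum_i\gamma_iv_i^{\otimes3}$.
\end{proof}

\section{Incomplete Tensor Decomposition}\label{sc:dec}

Let $S=[s]$, where $2\le q\le s<d$, and write
\[
\alpha_i:=(p_i)_S\in\C^s,\qquad \beta_i:=(p_i)_{[d]\setminus S}\in\C^{d-s}.
\]
We look for squarefree quadratic forms in $x_1,\ldots,x_s$ that vanish at all $\alpha_i$. For such a form, only the $d-s$ equations $\langle x_lg,\cF\rangle=0$ with $l\notin S$ can be checked. They do not force the $r$ values $g(\alpha_i)$ to vanish when $r>d-s$. To make up for this, we look for many forms at once and require linear syzygies among them.

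Let $\Lambda^k$ be the $k$th exterior power of $\C^s$, with its standard basis $e_R$, where $R\subseteq S$ and $|R|=k$. The Koszul map $\kappa$ is linear over $\C[x_1,\ldots,x_s]$, vanishes on $\Lambda^0$, and is given by
\[
\kappa(e_{j_1}\wedge\cdots\wedge e_{j_k})=\sum_{\nu=1}^k(-1)^{\nu-1}x_{j_\nu}\,e_{j_1}\wedge\cdots\wedge\widehat{e_{j_\nu}}\wedge\cdots\wedge e_{j_k}.
\]
It satisfies $\kappa\circ\kappa=0$. Substituting $x=\alpha$ gives the contraction $\kappa_\alpha:\Lambda^k\to\Lambda^{k-1}$. For $\alpha\ne0$, its kernel is the $k$th exterior power of a hyperplane and has dimension $\binom{s-1}{k}$. Define
\begin{equation}\label{Z}
\sZ:=\spn\big\{\,x_k\,\kappa(e_{U\setminus\{k\}})\ :\ U\subseteq S,\ |U|=q,\ k\in U\,\big\}.
\end{equation}
Each $g\in\sZ$ has the form $g=\sum_{|R|=q-2}g_R\,e_R$, where the $g_R$ are squarefree quadratic forms. Since $\kappa(g)=0$, we have
\begin{equation}\label{cycle}
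\kappa_\alpha\big(g(\alpha)\big)=0\qquad\text{for all }\alpha\in\C^s .
\end{equation}
Among the generators in \eqref{Z} with $k\neq k_0:=\min U$, the term $x_kx_{k_0}e_{U\setminus\{k,k_0\}}$ occurs only in the one labelled by $(U,k)$. These generators are therefore independent, and
\begin{equation}\label{dimZ}
\dim\sZ\ \ge\ (q-1)\binom sq=\frac{s(s-q+1)}{q}\binom{s-1}{q-2}.
\end{equation}

\begin{example}
For $q=2$, the space $\sZ$ consists of all squarefree quadratic forms in $x_1,\ldots,x_s$. For $q=3$, it is spanned by the vectors $x_k(x_ie_j-x_je_i)$ with distinct $i,j,k$. Each element is then a tuple $(g_1,\ldots,g_s)$ with $x_1g_1+\cdots+x_sg_s=0$.
\end{example}

For points $\alpha_1,\ldots,\alpha_n\in\C^s$, let
\[
\sK(\alpha_1,\ldots,\alpha_n):=\{g\in\sZ:\ g(\alpha_1)=\cdots=g(\alpha_n)=0\}.
\]
The first theorem shows that $\sK:=\sK(\alpha_1,\ldots,\alpha_r)$ can be computed from $\cF_\Omega$.

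\begin{theorem}\label{thm:test}
Suppose that
\begin{equation}\label{C1}
d-s\ \ge\ r-(q-2)\lfloor r/s\rfloor .
\end{equation}
For generic $P$, the space $\sK$ is the set of all $g\in\sZ$ such that
\begin{equation}\label{test}
\langle x_l\,g_R,\cF\rangle=0\qquad\text{for all }R\text{ and all }l\in[d]\setminus S .
\end{equation}
\end{theorem}
\begin{proof}
The equations \eqref{test} say that $\sum_i g(\alpha_i)\otimes\beta_i=0$, so they hold on $\sK$. For the converse, by \eqref{cycle}, it is enough to show that the linear system
\begin{equation}\label{psi}
\sum_{i=1}^r\psi_i\otimes\beta_i=0,\qquad \kappa_{\alpha_i}(\psi_i)=0\quad(i\in[r])
\end{equation}
for $\psi_1,\ldots,\psi_r\in\Lambda^{q-2}$ has only the zero solution. This is a full column rank condition, so one example suffices.

Take $\alpha_i=e_{j(i)}$, where the map $j:[r]\to S$ takes each value at least $\lfloor r/s\rfloor$ times. Choose the $\beta_i$ so that any $d-s$ or fewer of them are independent. The equation $\kappa_{\alpha_i}(\psi_i)=0$ says that $(\psi_i)_R=0$ whenever $j(i)\in R$. The coefficient of $e_R$ in the first equation of \eqref{psi} is then
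\[
\sum_{i:\ j(i)\notin R}(\psi_i)_R\,\beta_i=0 .
\]
This sum has at most $r-(q-2)\lfloor r/s\rfloor\le d-s$ terms. Hence all its coefficients vanish.
\end{proof}

The forms $g_R$ with $g\in\sK$ are generating polynomials, so they also satisfy the equations with $l\in S$, which involve missing entries. Write $g_R=x_l\sum_{k\in S\setminus\{l\}}c_kx_k+g'$, where $g'$ does not contain $x_l$. The equation $\langle x_lg_R,\cF\rangle=0$ becomes
\begin{equation}\label{fill}
\sum_{k\in S\setminus\{l\}}c_k\,\cF_{llk}=-\langle x_l\,g',\cF\rangle .
\end{equation}
The right side is known, since $x_lg'$ is squarefree. The coefficients on the left are those of $\partial g_R/\partial x_l$. The second theorem shows that these equations determine the unknowns.

\begin{theorem}\label{thm:span}
Suppose that
\begin{equation}\label{C2}
r+s-2\ <\ s(s-q+1)/q .
\end{equation}
For generic $P$ and every $l\in S$, the linear forms $\partial g_R/\partial x_l$, with $g\in\sK$ and $|R|=q-2$, span the space $L_l:=\spn\{x_k:k\in S\setminus\{l\}\}$.
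\end{theorem}
\begin{proof}
For any number $n$ of points, put
\[
E_l(\alpha_1,\ldots,\alpha_n):=\spn\Big\{\frac{\partial g_R}{\partial x_l}\ :\ g\in\sK(\alpha_1,\ldots,\alpha_n),\ |R|=q-2\Big\}\subseteq L_l .
\]
The space $\sK(\alpha_1,\ldots,\alpha_n)$ is the kernel of a matrix of polynomials in the points. So $E_l$ has a constant dimension $\varepsilon(n)$ on a dense Zariski open set, and it defines a rational map to a Grassmannian. This map is symmetric in $\alpha_1,\ldots,\alpha_n$.

It is also equivariant. Let $\pi$ be a permutation of $S$, let $t_1,\ldots,t_s\neq0$, and define $T$ by $(Tx)_j=t_jx_{\pi(j)}$. The substitution $x_j\mapsto t_jx_{\pi(j)}$, $e_j\mapsto t_je_{\pi(j)}$ commutes with $\kappa$ and permutes the generators of $\sZ$ up to nonzero factors. The coefficients of the image of $g$ are nonzero multiples of the forms $g_R(Tx)$. Hence the substitution maps $\sK(T\alpha_1,\ldots,T\alpha_n)$ onto $\sK(\alpha_1,\ldots,\alpha_n)$, and
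\begin{equation}\label{equiv}
E_{\pi(l)}(\alpha_1,\ldots,\alpha_n)=\{f(Tx):\ f\in E_l(T\alpha_1,\ldots,T\alpha_n)\}.
\end{equation}
In particular, $\varepsilon(n)$ does not depend on $l$.

By \eqref{cycle}, each nonzero point imposes at most $\binom{s-1}{q-2}$ linear conditions on $\sZ$. By \eqref{dimZ} and \eqref{C2}, a nonzero $g\in\sZ$ vanishes at any $r+s-2$ given points. Some $g_R$ is then a nonzero quadratic form, and it has a nonzero partial derivative. Therefore
\begin{equation}\label{start}
\varepsilon(r+s-2)\ge1 .
\end{equation}

Removing a point can only enlarge $E_l$, so $\varepsilon(n-1)\ge\varepsilon(n)$. We claim that the inequality is strict when $0<\varepsilon(n)<s-1$. Suppose that $\varepsilon(n-1)=\varepsilon(n)$. Then
\[
E_l(\alpha_1,\ldots,\alpha_n)=E_l(\alpha_1,\ldots,\alpha_{n-1})
\]
for generic points, so the rational map $E_l$ does not depend on $\alpha_n$. By symmetry it depends on none of the points. It is thus a constant subspace $E\subseteq L_l$. By \eqref{equiv} with $\pi(l)=l$, this subspace is invariant under all scalings and permutations of the variables of $L_l$. The scalings force $E$ to be spanned by variables, and the permutations then force $E=0$ or $E=L_l$. This proves the claim.

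Starting from \eqref{start} and removing $s-2$ points one at a time, we get $\varepsilon(r)=s-1=\dim L_l$.
\end{proof}

\subsection{Computing the tensor decomposition}

Assume \eqref{range} and choose
\begin{equation}\label{s}
s:=\lceil\sqrt{qr}\,\rceil+2q-1 .
\end{equation}

\begin{lemma}\label{lem:par}
This choice satisfies \eqref{C1} and \eqref{C2}. Moreover, $q\le s<d$, $r\le\binom s2$ and $r\le d-2$.
\end{lemma}
\begin{proof}
The condition \eqref{C2} is equivalent to $qr-2q<s(s-2q+1)$, and the right side is at least $qr$. Next, $s\le\sqrt{qr}+2q$ and $(\sqrt{r/q}-2)(\sqrt{qr}+2q)=r-4q\le r$. Hence $\lfloor r/s\rfloor\ge\sqrt{r/q}-3$, and
\[
s-(q-2)\lfloor r/s\rfloor\le\sqrt{qr}+2q-(q-2)\big(\sqrt{r/q}-3\big)=2\sqrt{r/q}+5q-6\le d-r .
\]
This is \eqref{C1}. Clearly $q\le s$, so the right side of \eqref{C1} is positive and $s<d$. Finally, $s-1\ge\sqrt{2r}$, and $d-r\ge5q-6\ge4$.
\end{proof}

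Once the entries with all labels in $S$ are known, the rest is easy. Every fiber $\cF_{jk:}=(\cF_{jkl})_{l\in[d]}$ lies in the column space of $P$, and the fibers with $j<k\le s$ span that space.

\begin{alg}\label{alg:A}
(Incomplete decompositions by syzygies.)
\begin{itemize}
\item[Input:] The subtensor $\cF_\Omega$ and integers $r$, $q\ge2$ satisfying \eqref{range}.
\item[1.] With $s$ as in \eqref{s}, compute an orthonormal basis of the solutions $g\in\sZ$ of \eqref{test}.
\item[2.] For each $l\in S$, solve the equations \eqref{fill}, taken over all basis vectors $g$ and all $R$, for the entries $\cF_{llk}$ with $k\in S\setminus\{l\}$.
\item[3.] Fix $r$ pairs $j<k$ in $S$. Let $B$ be the $d\times r$ matrix of their fibers $\cF_{jk:}$.
\item[4.] For all $j<k$ in $[d]$, solve $(B\lambda)_l=\cF_{jkl}$, $l\ne j,k$, and read off $\cF_{jjk}=(B\lambda)_j$ and $\cF_{jkk}=(B\lambda)_k$. Then, for all $j$, solve $(B\lambda)_l=\cF_{jjl}$, $l\neq j$, and read off $\cF_{jjj}=(B\lambda)_j$.
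\item[Output:] The matrix $J(\cF)$ as in \eqref{J}.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:A}
For generic $P$, the linear systems in Steps 2 and 4 have full column rank, and Algorithm~\ref{alg:A} returns $P$ up to $\Gamma$. It uses $d^{O(q)}$ operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:par} and Theorem~\ref{thm:test}, Step 1 computes $\sK$. The true entries satisfy \eqref{fill}, and the system has full column rank by Theorem~\ref{thm:span}. So Step 2 is correct, and the fibers in Step 3 are fully known. We have $B=PC$, where $C$ has the entries $p_{ij}p_{ik}$ for the chosen pairs. The matrix $C$ is invertible by Lemma~\ref{lem:mon}, so every fiber has the form $B\lambda$. Any $d-2\ge r$ rows of $P$ have rank $r$, hence the same is true for $B$. Thus Step 4 completes $\cF$, and Lemma~\ref{lem:J} applies. All matrices have $d^{O(q)}$ rows and columns.
\end{proof}

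\subsection{The case of full rank}\label{ssc:full}

Now let $r=d\ge36$ and let $P$ be invertible. In this subsection $S=[s]$ with $s:=3\lceil\sqrt d\,\rceil$, so that $s+1\le d-3$. Let $Z=[z_1\ \cdots\ z_d]$ consist of the first three rows of $P^{-1}$, and let $u_j:=(p_{1j},p_{2j},p_{3j})^T$. We have $Zp_i=e_i$ for $i\le3$ and $Zp_i=0$ for $i>3$. Therefore
\begin{equation}\label{key}
\sum_{l=1}^d\cF_{jkl}\,z_l=u_j\circ u_k\qquad\text{for all }j,k .
\end{equation}
For $j\ne k$, this reads
\begin{equation}\label{two}
\cF_{jjk}\,z_j+\cF_{jkk}\,z_k=b_{jk},\qquad b_{jk}:=u_j\circ u_k-\sum_{l\ne j,k}\cF_{jkl}\,z_l .
\end{equation}
The cross product eliminates both missing entries:
\begin{equation}\label{cross}
(z_j\times z_k)^Tb_{jk}=0 .
\end{equation}
Suppose that we are given the $6s$ numbers $\theta(P):=(z_j,u_j)_{j\in S}$. We can then solve four groups of \emph{linear} systems in turn.
\begin{itemize}
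\item[(a)] Solve \eqref{cross}, over all $j<k$ in $S$, for the vectors $z_l$ with $l\notin S$.
\item[(b)] For each $k\notin S$, solve \eqref{cross}, over all $j\in S$, for $u_k$.
\item[(c)] For each pair $j<k$ in $[d]$, solve \eqref{two} for $\cF_{jjk}$ and $\cF_{jkk}$.
\item[(d)] For each $j$, solve \eqref{key} with $k=j$ for $\cF_{jjj}$.
\end{itemize}

\begin{theorem}\label{thm:B}
For generic $P$, all these systems have full column rank. Hence they recover $\cF$ from $\cF_\Omega$ and $\theta(P)$.
\end{theorem}
\begin{proof}
Let $I\subseteq[d]$ with $|I|\le d-3$, and let $Z_I$ consist of the columns $z_j$, $j\in I$. We first show that the map $P\mapsto(P_I,Z_I)$ has dense image. Let $A$ be an $|I|\times d$ matrix whose last $d-3$ columns have rank $|I|$, and let $Z'$ be any $3\times|I|$ matrix. Then $A$ has a right inverse $X$ whose first three rows are $Z'$. Let $P_I=A$, and let the other rows of $P$ be a basis of the left kernel of $X$. This $P$ is invertible, and $X$ consists of the columns of $P^{-1}$ with labels in $I$. So $Z_I=Z'$, as required. Consequently, to verify a generic rank condition on $(P_I,Z_I)$, we may choose $P_I$ and $Z_I$ freely.

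For (a), let $(y_l)_{l\notin S}$ solve the homogeneous system, and put $\eta_i:=\sum_{l\notin S}p_{il}\,y_l\in\C^3$. The system says that
\begin{equation}\label{hom}
\sum_{i=1}^dp_{ij}\,p_{ik}\,(z_j\times z_k)^T\eta_i=0\qquad(j<k\text{ in }S).
\end{equation}
Since $P$ is invertible, it is enough to show that \eqref{hom} forces all $\eta_i=0$. This is a rank condition on $(P_S,Z_S)$. Split $S$ into three sets $S_1,S_2,S_3$ of size $\lceil\sqrt d\,\rceil$. Choose $z_j=e_\nu$ for $j\in S_\nu$, and choose $P_S$ generic. For $j\in S_1$ and $k\in S_2$, the equations become $\sum_ip_{ij}p_{ik}(\eta_i)_3=0$. There are at least $d$ such pairs, so all $(\eta_i)_3=0$ by Lemma~\ref{lem:mon}. The other two pairs of sets treat the other two coordinates.

For (b), the rows of the coefficient matrix are $(z_j\times z_k)\circ u_j$, $j\in S$. Take $I=S\cup\{k\}$. Choose the $z$'s so that $z_j\times z_k=(1,1,1)^T$ for all $j\in S$, and choose the $u_j$ to span $\C^3$. The rows then have rank three.

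For (c) and (d), take $I=\{j,k\}$ and choose $z_j,z_k$ independent.
\end{proof}

\section{Tensor Approximations and Stability Analysis}\label{sc:err}

Let $P$ be real, and suppose that the input is a real symmetric subtensor $\widehat\cF_\Omega$ with
\[
\eps:=\|(\widehat\cF-\cF)_\Omega\| .
\]

Algorithm~\ref{alg:A} needs two changes. Write \eqref{test} as a matrix $K$ with respect to a real orthonormal basis of $\sZ$. For exact data, the rank $\varrho$ of $K$ is the same for all generic $P$. It can be found, with probability one, from a random exact instance with the same $d,r,q$. In Step 1 we now take the orthogonal complement of the $\varrho$ leading right singular vectors of $K$. In Steps 2 and 4 we use least squares. We call the result the \emph{perturbed form} of Algorithm~\ref{alg:A}.

For $r=d$ we search for $\theta(P)$. Given any $\theta\in\R^{6s}$, solve (a)--(d) by least squares with the data $\widehat\cF_\Omega$. This completes $\widehat\cF_\Omega$ to a symmetric tensor $\cG(\theta)$. Call $\theta$ \emph{admissible} if all the systems have full column rank and $\cG(\theta)$ is regular. For admissible $\theta$, let
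\[
\rho(\theta):=\big\|\big(\cR(\cG(\theta))-\widehat\cF\big)_\Omega\big\|^2 .
\]

\begin{alg}\label{alg:B}
(Incomplete approximations up to full rank.)
\begin{itemize}
\item[Input:] The subtensor $\widehat\cF_\Omega$ and a rank $r\le d$, where $d\ge36$.
\item[1.] Draw $d-r$ standard Gaussian vectors and add their cubes to $\widehat\cF_\Omega$. From here on, the rank is $d$.
\item[2.] Compute the infimum $\rho^*$ of $\rho$ over the admissible set.
\item[3.] Find an admissible $\theta$ with $\rho(\theta)\le2\rho^*$, and compute $J(\cG(\theta))$.
\item[Output:] The columns of $J(\cG(\theta))$ that remain after deleting, for each added vector, the column whose cube is closest to the cube of that vector.
\end{itemize}
\end{alg}

The analysis uses two published results.

\begin{itemize}
\item[(R1)] \cite[Corollary 6.2]{BCO} If $n\ge4$ and $r\le n^3/(3n-2)-n$, then a generic sum of $r$ rank one tensors in $\C^n\otimes\C^n\otimes\C^n$ has no other decomposition into at most $r$ rank one tensors.
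\item[(R2)] \cite{Ren}, \cite[Chapters 13 and 14]{BPR} Let a subset of $\R^n$ be defined by a bounded number of polynomial equations and inequalities of degree at most $D\geq2$. With $D^{O(n)}$ operations, one can compute its projection to a coordinate axis, and find a point of the set if it is nonempty.
\end{itemize}

The search in Step 3 is global, so we need a global form of stability. Let $\Phi(P):=(\sum_ip_i^{\otimes3})_\Omega$ for $P\in\C^{d\times r}$, and let $Y$ be the Zariski closure of the image of $\Phi$.

\begin{lemma}\label{lem:global}
Let $d\ge36$ and $r\le d$. For generic $P$, there are $\eps_0,C>0$ with the following property. If $T\in Y$ and $\|T-\Phi(P)\|\le\eps_0$, then $\Phi^{-1}(T)$ is the $\Gamma$-orbit of a matrix $P(T)$ with
\[
\|P(T)-P\|\le C\,\|T-\Phi(P)\| .
\]
If $P$ and $T$ are real, then so is $P(T)$.
\end{lemma}
\begin{proof}
We first show that $\Phi(P')=\Phi(P)$ implies $P'\in\Gamma P$. Let $I_1,I_2,I_3$ be disjoint label sets of size $n=\lfloor d/3\rfloor\ge12$. We have
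\[
\frac{n^3}{3n-2}-n>\frac{n^2}{3}+\frac{2n}{9}-n>3n+2\ge r .
\]
So (R1) applies to the block $I_1\times I_2\times I_3$. After a permutation, $(p_i')_{I_\nu}=\lambda_{i\nu}(p_i)_{I_\nu}$ for some scalars $\lambda_{i\nu}$. The entries with two labels $j<k$ in $I_\nu$ and one label $l$ in another set $I_{\nu'}$ give
\[
\sum_i(\lambda_{i\nu}^2\lambda_{i\nu'}-1)\,p_{ij}p_{ik}p_{il}=0 .
\]
By Lemma~\ref{lem:mon}, $\lambda_{i\nu}^2\lambda_{i\nu'}=1$ for all $\nu\neq\nu'$. Thus $\lambda_{i1}=\lambda_{i2}=\lambda_{i3}$ is a cube root of unity, and we may assume that it is $1$. For a label $l$ outside the three sets, $\sum_i(p'_{il}-p_{il})p_{ij}p_{ik}=0$ for all $j\in I_1$, $k\in I_2$. Since $n^2\ge r$, Lemma~\ref{lem:mon} gives $p'_{il}=p_{il}$.

Hence $\Phi:\C^{d\times r}\to Y$ is dominant and generically finite. Such a map is finite and \'etale over a smooth dense Zariski open set $Y_0\subseteq Y$. Over $Y_0$ it is then a covering map in the Euclidean topology. For generic $P$, we have $\Phi(P)\in Y_0$, and the fiber over this point is the free orbit $\Gamma P$. So the preimage of a small neighborhood of $\Phi(P)$ in $Y$ is a disjoint union of the $\Gamma$-translates of a neighborhood of $P$. Each translate is mapped biholomorphically. Let $T\mapsto P(T)$ be the local inverse at $P$. It is locally Lipschitz. If $P$ and $T$ are real, the conjugate of $P(T)$ is also a preimage of $T$ near $P$, so it equals $P(T)$.
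\end{proof}

\begin{theorem}\label{thm:err}
Let $P$ be real and generic. Apply either the perturbed form of Algorithm~\ref{alg:A}, when \eqref{range} holds, or Algorithm~\ref{alg:B}, when $d\ge36$ and $r\le d$. With probability one, for all small enough $\eps\ge0$, the output $\widehat P$ satisfies
\[
\min_{\gamma\in\Gamma}\|\gamma\widehat P-P\|=O(\eps).
\]
The constant and the bound on $\eps$ depend only on $P$, $q$ and the random choices. The algorithms use $d^{O(q)}$ and $d^{O(\sqrt d)}$ operations respectively.
\end{theorem}
\begin{proof}
Consider Algorithm~\ref{alg:A}. The matrix $K$ is linear in the data. For exact data it has exactly $\varrho$ nonzero singular values. So the orthogonal projector onto the subspace of Step 1 is a smooth function of the data near $\cF_\Omega$. The normal equations of Step 2 are sums over an orthonormal basis, so they depend on that basis only through the projector. By Theorem~\ref{thm:A}, the normal equations of Steps 2 and 4 are nonsingular for exact data. With Lemma~\ref{lem:J}, this shows that the output is, up to $\Gamma$, a smooth function of the data near $\cF_\Omega$. Its value at $\cF_\Omega$ is $P$, and the error bound follows.

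Consider Algorithm~\ref{alg:B}. With probability one, the matrix $P$ together with the added columns is generic. If all $d$ columns are recovered with error $O(\eps)$, then the correct ones are deleted for small $\eps$. So we may assume $r=d$.

By Theorem~\ref{thm:B} and Lemma~\ref{lem:J}, the point $\theta(P)$ is admissible for exact data, and then $\cR(\cG(\theta(P)))=\cF$. With $\theta(P)$ fixed, this tensor is a smooth function of the data. Hence $\theta(P)$ stays admissible for small $\eps$, and
\[
\rho^*\le\rho(\theta(P))=O(\eps^2).
\]

Step 3 has a solution. This is clear if $\rho^*>0$. If $\rho^*=0$, then $\widehat\cF_\Omega$ is a limit of points in the image of $\Phi$, so it lies in $Y$. By Lemma~\ref{lem:global}, it equals $\Phi(P')$ for a real $P'$ near $P$. This $P'$ is generic as well, so $\theta(P')$ is admissible and $\rho(\theta(P'))=0$.

For the $\theta$ found in Step 3, we have $\Phi(\widehat P)=\cR(\cG(\theta))_\Omega$. Therefore
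\[
\|\Phi(\widehat P)-\Phi(P)\|\le\sqrt{2\rho^*}+\eps=O(\eps),
\]
and Lemma~\ref{lem:global} gives the error bound.

It remains to count operations. The tensor $\cG(\theta)$ comes from four rounds of normal equations. Each round has polynomially many systems of polynomial size. By Lemma~\ref{lem:J}(iii), the tensor $\cR(\cG(\theta))$ needs a bounded number of further rounds of matrix powers, products and inverses. By Cramer's rule, each round multiplies the degree in $\theta$ by $d^{O(1)}$. So $\rho$ is a quotient of two real polynomials of degree $d^{O(1)}$. Admissibility is the nonvanishing of one polynomial of degree $d^{O(1)}$, obtained by multiplying the determinants and the discriminant involved and clearing denominators. There are $6s=O(\sqrt d)$ variables. These polynomials thus have $d^{O(\sqrt d)}$ coefficients, and division-free determinant algorithms compute them in $d^{O(\sqrt d)}$ operations. Step 2 projects the graph of $\rho$ to its last coordinate, and Step 3 finds a point in a sublevel set. Both cost $d^{O(\sqrt d)}$ by (R2).
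\end{proof}

\begin{remark}
In \cite{GNY1}, the algebraic solution is refined by nonlinear least squares. For $d\geq36$, Lemma~\ref{lem:global} shows that any refinement that does not increase the residual on $\Omega$ preserves the bound $O(\eps)$.
\end{remark}

\section{Learning Diagonal Gaussian Mixtures}\label{sc:gmm}

We pass from the vectors $p_i$ to the parameters as in \cite{GNY1}. By \eqref{M3} and \eqref{F},
\begin{equation}\label{rel}
M_1=\sum_{i=1}^r\omega_i^{2/3}p_i,\qquad
(a_j)_j=\tfrac13(M_3-\cF)_{jjj},\qquad
(a_j)_k=(M_3-\cF)_{jjk}\ \ (k\ne j).
\end{equation}

\begin{alg}\label{alg:C}
(Learning diagonal Gaussian mixtures.)
\begin{itemize}
\item[Input:] Real estimates $\widehat M_1,\widehat M_3$, with $\widehat M_3$ symmetric, and the number $r$.
\item[1.] Apply the perturbed form of Algorithm~\ref{alg:A}, or Algorithm~\ref{alg:B}, to $(\widehat M_3)_\Omega$. Multiply each output vector by the cube root of unity that minimizes its imaginary part. Let $\hat p_i$ be the real parts.
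\item[2.] Minimize $\|\widehat M_1-\sum_it_i\hat p_i\|$. Set $\hat\omega_i=t_i^{3/2}$ and $\hat\mu_i=t_i^{-1/2}\hat p_i$.
\item[3.] Compute $\hat a_j$ from \eqref{rel}, with $\widehat M_3-\sum_i\hat p_i^{\otimes3}$ in place of $M_3-\cF$. For each $j$, minimize $\|\hat a_j-\sum_i\hat\sigma_{ij}^2\,\hat\omega_i\hat\mu_i\|$ over the unknowns $\hat\sigma_{ij}^2\in\R$.
\item[Output:] The parameters $\hat\omega_i$, $\hat\mu_i$ and $\widehat\Sigma_i=\diag(\hat\sigma_{i1}^2,\ldots,\hat\sigma_{id}^2)$.
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:main}
Consider a diagonal Gaussian mixture in $\R^d$ with $r$ components and arbitrary positive weights and variances. Let $\eps:=\max(\|\widehat M_1-M_1\|,\|\widehat M_3-M_3\|)$. Suppose that the means are generic and that one of the following holds:
\begin{itemize}
\item[(i)] $r+2\sqrt{r/q}+5q-6\le d$ for an integer $q\ge2$;
\item[(ii)] $r\le d$ and $d\ge36$.
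\end{itemize}
Then, with probability one, for all small enough $\eps$ the output of Algorithm~\ref{alg:C} satisfies
\[
|\hat\omega_i-\omega_i|=O(\eps),\qquad\|\hat\mu_i-\mu_i\|=O(\eps),\qquad\|\widehat\Sigma_i-\Sigma_i\|=O(\eps),
\]
up to the order of the components. The constants depend only on the mixture, $q$ and the random choices. The number of operations is $d^{O(q)}$ in case {\rm(i)} and $d^{O(\sqrt d)}$ in case {\rm(ii)}. In particular, for each fixed $\delta>0$ and all large $d$, every $r\le d-\delta\sqrt d$ is handled in polynomial time.

Conversely, if $r>d$, then for any means there are infinitely many choices of the covariances with the same $M_1$ and $M_3$.
\end{theorem}
\begin{proof}
For fixed weights, the matrix $P$ is obtained from the means by an invertible scaling of the columns, so it is generic. By Theorem~\ref{thm:err}, the vectors computed in Step 1 are within $O(\eps)$ of $\tau_ip_i$, where $\tau_i^3=1$. Each $p_i$ is real and nonzero. So Step 1 removes the factors $\tau_i$ when $\eps$ is small, and $\|\hat p_i-p_i\|=O(\eps)$.

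Since $r\le d$, the vectors $p_i$ are independent. The problem in Step 2 is an $O(\eps)$ perturbation of a consistent system of full column rank, whose solution is $t_i=\omega_i^{2/3}>0$ by \eqref{rel}. This gives the bounds for $\hat\omega_i$ and $\hat\mu_i$. By \eqref{rel}, we also have $\|\hat a_j-a_j\|=O(\eps)$. The vectors $\omega_i\mu_i$ are independent, so the same argument and \eqref{F} give $|\hat\sigma_{ij}^2-\sigma_{ij}^2|=O(\eps)$. Steps 2 and 3 take polynomial time.

Given $\delta$, take $q=\max(2,\lceil16/\delta^2\rceil)$. If $d\ge(10q/\delta)^2$, then $2\sqrt{r/q}$ and $5q$ are both at most $\delta\sqrt d/2$. So (i) holds for all $r\le d-\delta\sqrt d$.

Finally, if $r>d$, there is a vector $c\ne0$ with $\sum_ic_i\,\omega_i\mu_i=0$. Replace each $\sigma_{i1}^2$ by $\sigma_{i1}^2+tc_i$, where $|t|$ is small enough to keep it positive. This changes none of $M_1$, $\cF$ and $a_1,\ldots,a_d$. By \eqref{M3}, it does not change $M_3$.
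\end{proof}

If the estimates are averages over $n$ independent samples, then $\eps$ is of order $n^{-1/2}$ in probability. The same rate then holds for the parameters.

\begin{remark}
If the second moment is also given, the threshold moves from $d$ to $d+1$. Append a generic constant $\tau$ to $y$ as a new coordinate with variance zero. The first and third moments of $(\tau,y)$ are formed from the first three moments of $y$. For generic weights and means, the vectors $\omega_i^{1/3}(\tau,\mu_i)$ are generic. The proof of the error bounds does not use positivity of the variances, so it applies in dimension $d+1$. For $r>d+1$, the converse holds by choosing $c\neq0$ with $\sum_ic_i\omega_i(\tau,\mu_i)=0$.
\end{remark}

\section{Higher Order Moments}\label{sc:high}

For moments of odd order $2k+1$, the algorithm of \cite{GNY2} learns $\binom{\lfloor d/2\rfloor-1}{k}$ components. The unbalanced choice of labels behind our case $q=2$ improves this by a factor tending to $2^k$. No syzygies are needed.

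\begin{theorem}\label{thm:high}
Fix $m=2k+1\ge5$. Suppose that, for some $s$ with $s+2k+1\le d$,
\[
r\le\min\Big\{\binom{s}{k+1},\ \binom{d-s-k-1}{k}\Big\}.
\]
For generic means, the parameters of a diagonal Gaussian mixture can be computed in polynomial time from its moments of orders $m-1$ and $m$. A small moment error $\eps$ gives a parameter error $O(\eps)$. For large $d$, this covers all $r\le\big(1-O(d^{-1/(k+1)})\big)\binom dk$.
\end{theorem}
\begin{proof}
For $A\subseteq[d]$, write $y^A=\prod_{j\in A}y_j$, and let $v_A\in\R^r$ have the entries $\mu_i^A$. Let $W=\diag(\omega_1,\ldots,\omega_r)$. For disjoint $A$ and $B$, we have $\E[y^{A\cup B}]=v_B^TWv_A$. By Lemma~\ref{lem:mon}, any $r$ distinct sets give a basis of $\R^r$.

Let the columns of $H$ be the vectors $v_A$ for $r$ fixed $(k+1)$-subsets $A$ of $[s]$. For an arbitrary $(k+1)$-set $A$, choose $r$ sets $B$ of size $k$ that are disjoint from $[s]\cup A$. The nonsingular system $v_B^TWHg=v_B^TWv_A$ involves only moments of order $m$, and its solution is $g_A:=H^{-1}v_A$.

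Next, fix $r$ sets $B$ of size $k$ that avoid $1$ and $2$. For $j=1,2$, let $G_j$ have the columns $g_{B\cup\{j\}}$. Then
\[
G_2G_1^{-1}=H^{-1}\diag(\mu_{12}/\mu_{11},\ldots,\mu_{r2}/\mu_{r1})\,H .
\]
The eigenvalues are distinct, so the left eigenvectors $h_i$ are multiples of the rows of $H$. Thus $h_ig_A=c_i\mu_i^A$ with $c_i\neq0$. Comparing $A=B\cup\{j\}$ with $A=B\cup\{1\}$, for a $k$-set $B$ that avoids $1$ and $j$, gives $\mu_{ij}/\mu_{i1}$.

The equations $\E[y^A]=\sum_i(\omega_i\mu_{i1}^{|A|})(\mu_i/\mu_{i1})^A$, for $|A|=m$ and $|A|=m-1$, now determine $\omega_i\mu_{i1}^m$ and $\omega_i\mu_{i1}^{m-1}$. These give $\omega_i$ and $\mu_i$. The equations
\[
\E[y_j^2\,y^A]=\sum_i\omega_i(\mu_{ij}^2+\sigma_{ij}^2)\,\mu_i^A\qquad(|A|=m-2,\ j\notin A)
\]
determine the variances. Each of these systems has at least $r$ sets $A$ available: take the $k$-subsets of $d-s-k-1$ labels other than $j$, and pad them with fixed further labels other than $j$.

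Every step is a nonsingular linear system, an eigenvector computation for simple eigenvalues, or a division by a nonzero number. So the output is smooth in the moments. For the last claim, take $s=\lceil(k+1)d^{k/(k+1)}\rceil$, which gives $\binom s{k+1}\ge d^k$.
\end{proof}

\section{Conclusions and Future Work}\label{sc:con}

For $d\ge36$, a diagonal Gaussian mixture with generic means can be learned stably from its first and third order moments exactly when $r\le d$. This is the number known for spherical Gaussians \cite{HK}. Algorithm~\ref{alg:A} comes within $\delta\sqrt d$ of it in polynomial time, and Algorithm~\ref{alg:B} attains it in subexponential time.

We have not obtained a polynomial time algorithm at $r=d$, and we do not know whether one exists. Our genericity conditions are less explicit than those of \cite{GNY1}. As in that paper, the constants in $O(\eps)$ depend on the mixture, so no polynomial bound on the number of samples is claimed. Such a bound for randomly perturbed means, and a numerical study of Algorithm~\ref{alg:A} for small $q$, are left for future work.

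\end{document}
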